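# Simulating Multi-Pass Turnstile Algorithms for Lipschitz Parameters of Weighted Graphs by Length-Squared Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Drineas, Kannan and Mahoney approximated the Max-Cut of a heterogeneous graph by using a few passes over it to draw a nonuniform sample. We show that, for a large class of problems, no other use of passes over a turnstile stream is more than polynomially better than adaptive sampling of this kind. Let $f$ be a function of real-weighted graphs that is 1-Lipschitz in the Frobenius norm and is unchanged by relabeling vertices or adding isolated ones. Suppose that a turnstile algorithm with $P$ passes and $S$ bits estimates $f$ on all graphs with $O(n/\eta^3)$ vertices and Frobenius norm at most 2. Then, on $n$-vertex graphs of norm at most 1, $f$ can be estimated with additional error $\eta$ from $\mathrm{poly}(PS\log n/\eta)$ adaptive length-squared samples and queries. No assumption is made on density, degrees or the distribution of weights. The same holds for adaptive linear sketches and, with additional error $\eta n$, for functions such as Max-Cut that are 1-Lipschitz in the entrywise $\ell_1$ norm. The bounds concern queries, not running time.

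*Keywords:* length-squared sampling; pass-efficient algorithms; linear sketches; heterogeneous graphs

## 1. INTRODUCTION

### 1.1. Background

A uniform sample can miss the few vertices that carry most of the weight of a graph. Drineas, Kannan and Mahoney [8] addressed this by spending passes over the adjacency matrix $A$ on sampling rows in proportion to their squared lengths, a method due to Frieze, Kannan and Vempala [11]. With three passes and constant additional space they approximated Max-Cut to within $\epsilon n\|A\|_F$. They offered this as a first instance of a general method for heterogeneous inputs.

For particular problems the method is now well understood. It extends to constraint satisfaction problems of higher arity [10], and the optimal number of sampled vertices is known for dense and metric Max-Cut [4]. Its general reach is a different question, since a pass can be used for much besides sampling. A linear sketch, for example, combines all the entries of $A$. Sampling has been shown to compete with sketching one problem at a time. For eigenvalues with error $\epsilon\|A\|_F$, the sketch of Andoni and Nguyen [3] preceded the sampling algorithms [6, 25, 20] by about a decade.

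The general reductions in the literature are of two kinds. The first turns sampling algorithms into streaming algorithms [13, 21, 7]. The second turns turnstile algorithms into linear sketches, under conditions on the stream [19, 1, 14, 17], but a sketch still reads the whole input. Thus lower bounds for sampling have not implied lower bounds for streaming, and multi-pass lower bounds have needed separate arguments, as in [9] for Max-Cut. We know of no published theorem that turns a general streaming algorithm for weighted graphs into a sampling algorithm.

### 1.2. Summary of Main Result

We prove such a theorem. The sampler may read an entry or a row length, draw a row according to its squared length, or draw an entry of a given row according to its square. This is the access assumed in [11], and also in quantum-inspired algorithms [26].

Let $\mathcal A$ be any turnstile algorithm with $P$ passes and $S$ bits, for graphs on $N\ge cn/\eta^3$ vertices. Theorem 4 gives a sampler that, for every $n$-vertex graph $A$ with $\|A\|_F\le1$, makes

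$$(PS\log n/\eta)^{O(1)}$$

queries and nearly reproduces the output distribution of $\mathcal A$ on a relabeled, padded and slightly perturbed copy of $A$. The exponent is an absolute constant, whatever the number of passes. Except with probability $\eta$, the perturbation has Frobenius norm at most $\eta$ and $\ell_1$ norm at most $\eta n$.

The result therefore applies to every parameter that ignores labels and isolated vertices and is Lipschitz in one of these norms. Examples are singular values, the error of the best low-rank approximation, the distance to a 3-colorable or triangle-free graph, and Max-Cut. Conversely, samplers can be implemented on streams. For these parameters, passes times space and the number of samples are thus polynomially related, up to padding, logarithms and small changes of accuracy and scale.

Three restrictions should be kept in mind. The algorithm must accept deletions. It must be correct for real weights of either sign. It must also allow the padding from $n$ to $N$ vertices.

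Unlike the sampler of [8], ours may follow long paths in the graph. Some exploration is unavoidable: the subgraph induced on $o(\sqrt n)$ independently drawn vertices cannot distinguish disjoint triangles from disjoint hexagons.

### 1.3. Summary of Intermediate Results

Theorem 2 replaces a multi-pass algorithm by adaptive real linear measurements, using streams of polynomial length. It belongs to the line of work [19, 1, 14], and we give a short proof of the form we need.

Theorem 3 is the main technical result. It says that noisy adaptive linear measurements of a randomly labeled graph can be simulated by sampling. Its plan, which is to expose the few coordinates the algorithm can learn much about and to simulate the rest, comes from lifting theorems such as [12]. Here the unexposed part still affects the measurements, so its effect must itself be estimated by sampling.

### 1.4. Outline of the Paper

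Section 2 defines the models and collects probabilistic tools. Sections 3 and 4 prove the two intermediate results. Section 5 proves the main theorem, and Section 6 concludes.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Review of the Models

A *weighted graph* is a real symmetric matrix with zero diagonal. We write $|x|$ for Euclidean length, $\|A\|_F^2=\sum A_{ab}^2$ and $\|A\|_1=\sum|A_{ab}|$. For an injection $\iota:[n]\to[N]$, the graph $A^\iota$ is obtained by renaming each $a$ as $\iota(a)$ and leaving the other vertices isolated. Unless stated otherwise, distances between distributions are in total variation.

A *length-squared oracle* for $A$ is based on weights $p_a$ with
$$\sum_bA_{ab}^2\le p_a,\qquad\sum_ap_a\le1.$$
A query does one of four things:

- it returns a specified entry $A_{ab}$;
- it returns a specified weight $p_a$;
- it draws a vertex $a$ with probability $p_a$;
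- given $a$, it draws a vertex $b$ with probability $A_{ab}^2/p_a$.

With the remaining probability a draw returns nothing. When $\|A\|_F\le1$, the squared row lengths are valid weights. We discard vertices of weight zero.

A *turnstile algorithm* makes $P$ passes over a sequence of signed increments to the coordinates of its input, and keeps $S$ bits between increments. It may use its position in the stream, a free random string and unlimited computation. A *measurement algorithm* adaptively chooses real linear functionals of its input and learns their exact values.

### 2.2. Review of Probability

Throughout, $c$ denotes an absolute constant and $g$ a standard Gaussian variable or vector. We use three standard facts.

- *Bernstein's inequality* [24]. Let $X_i$ be independent vectors in a Hilbert space, with $|X_i|\le b$ and $\sum\mathbf E|X_i|^2\le v^2$. For $u\ge1$, we have $|\sum(X_i-\mathbf EX_i)|\le cu(v+b)$ with probability at least $1-2e^{-u}$.
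- A polynomial of degree at most two in Gaussians is at most $cu$ times its $L^2$ norm, with the same probability [15].
- If two covariance matrices satisfy $\|\Gamma-\Gamma'\|_2\le\delta$, then $|\Gamma^{1/2}g-\Gamma'^{1/2}g|\le\sqrt\delta\,|g|$.

We also use the following theorem, put in coupling form by Strassen's theorem.

**Theorem 1** (Zaitsev [27]). *Let $X_i\in\mathbb R^m$ be independent with $|X_i-\mathbf EX_i|\le b$, and let $\lambda>0$. Then $\sum X_i$ can be coupled with a Gaussian vector $Y$ of the same mean and covariance so that*
$$\Pr\Big[\Big|\sum X_i-Y\Big|>\lambda\Big]\le cm^3\exp\big(-\lambda/(cm^3b)\big).$$

The next lemma is a crude form of the Kim–Vu inequality [18].

**Lemma 1.** *Let $X=\sum_EX_E$, where $E$ ranges over sets of at most four independent variables and $X_E\ge0$ depends only on those in $E$. Suppose that $\sum_{E\supseteq I}\mathbf E[X_E\mid I]\le x$ for every set $I$ of variables, possibly empty, and all their values. Then $\mathbf EX^u\le((4u)^4x)^u$ for every positive integer $u$.*

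*Proof.* Expand $X^{u-1}$. For each term, condition on its at most $4u-4$ variables. A set $E$ can meet them in at most $(4u)^4$ ways, so the conditional expectation of $X$ is at most $(4u)^4x$. Induct on $u$. ∎

**Lemma 2.** *Let $z_1,z_2,\ldots$ be finitely many independent random elements of disjoint finite sets. Let a symmetric relation of conflict be given between elements of different sets. Suppose that every element conflicts with at most $\kappa\le1/8$ of the $z_i$ in expectation, and let $\lambda$ be the expected number of conflicting pairs. Then*
$$\Pr[\text{no conflict}]=\exp\big(-\lambda(1+O(\kappa))\big).$$
*Suppose that $m$ further fixed elements satisfy the same hypothesis. Given no conflict among the $z_i$, the probability that one of the $z_i$ conflicts with one of these elements is at most $2m\kappa$.*

*Proof.* For $x\in[0,1]$, let $Z_I=\mathbf E\,x^{X_I}$, where $X_I$ counts conflicts within the subfamily $I$. We claim that $Z_I\ge(1-2\kappa)Z_{I\setminus i}$ for $i\in I$. Suppose this holds for $I$. Then weighting by $x^{X_I}/Z_I$ at most doubles the probability of each value of each $z_i$. So a fixed outside element has a conflict with weighted probability at most $2\kappa$. This gives the claim for $I$ enlarged by one index. At $x=0$ it also gives the last assertion.

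Now let $I$ be the whole family. Then $dZ_I/dx$ is the sum, over conflicting values of pairs $z_i,z_{i'}$, of their probability times $\mathbf E[x^{X_I-1}\mid z_i,z_{i'}]$. Both this conditional expectation and $Z_I$ lie between $(1-4\kappa)Z_{I\setminus\{i,i'\}}$ and $Z_{I\setminus\{i,i'\}}$. Hence $d\log Z_I/dx=\lambda(1+O(\kappa))$. Integrate from 0 to 1. ∎

## 3. REPLACING PASSES BY LINEAR MEASUREMENTS

**Theorem 2.** *Let $\mathcal A$ be a $P$-pass, $S$-bit turnstile algorithm on $\mathbb R^m$, and let $0<\nu<1/2$. There is an algorithm making $O(P(PS+\log(m/\nu)))$ measurements with the following property. For every $x$ with $|x|\le2$, its output is within $\nu$ of the output of $\mathcal A$ on a random stream of length $\mathrm{poly}(mPS/\nu)$. With probability at least $1-\nu$, this stream has $O(\log(mPS/\nu))$-bit increments and its sum is within Euclidean distance $\nu$ of $x$.*

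*Proof.* Fix the random string of $\mathcal A$. Let $D=\Theta(mPS/\nu)$ be a power of two, with a large implied constant. By Theorem 1 there is an absolute integer $c_0$ such that any sum of independent $\{\pm1\}^m$-valued vectors can be coupled with its Gaussian counterpart to within $D^{c_0}$, except with probability $e^{-D^2}$. Put
$$\rho=D^{c_0+3},\qquad u=1/(\rho D^2),\qquad R=8m^2D^6/u^2.$$
Let $X_1,\ldots,X_{2R}$ be independent and uniform in $\{\pm1\}^m$, and let $X_0=\lfloor x/u+\rho g-\sum_{j\ge1}X_j\rfloor$. The stream consists of blocks that add $uX_0,\ldots,uX_{2R}$. Up to rounding its sum is $x+D^{-2}g$, so it has the stated properties.

Split each pass into two *phases*, which read blocks $0,\ldots,R$ and $R+1,\ldots,2R$. The *transcript* $\theta$ of some initial phases lists the memory after each block. The inputs producing $\theta$ form a product $E_0\times\cdots\times E_{2R}$. Let $w(\theta)$ be the product of the densities of $E_1,\ldots,E_{2R}$. The probability of $\theta$ is
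$$\mathbf P_x(\theta)=w(\theta)\Pr\Big[\Big\lfloor x/u+\rho g-\sum_{j\ge1}X_j\Big\rfloor\in E_0\Big],\tag{1}$$
where the $X_j$ are now independent and uniform in the $E_j$.

Once the memory contents following block 0 are fixed, the other blocks determine the transcript. Hence $\sum_\theta w(\theta)\le2^{PS}$. Fixing also the contents following block $j$ shows that the transcripts in which $E_j$ has density below $2^{-h}$ have total $w$ at most $2^{2PS-h}$. For $h=2PS+\lceil\log_2(2RD^2)\rceil$, all densities are therefore at least $2^{-h}$, except with probability $D^{-2}$.

Consider such a transcript. Call the $R$ blocks $j\ge1$ that the next phase does not read *idle*. Let $\Gamma$ be the sum of their covariance matrices. Let $W$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at most $R/(2m^2)$.

We claim that $e=\dim W\le h+1$; the argument is a robust form of Odlyzko's [23]. By choosing a minor of largest absolute value, we get a basis $v_1,\ldots,v_e$ of $W$ that has entries in $[-1,1]$ and restricts to the identity on some $e$ coordinates. Since $\sum_lv_l^T\Gamma v_l\le R/2$, some idle $j$ has $\sum_l\mathrm{Var}\langle v_l,X_j\rangle\le1/2$. For at least half the points of $E_j$, every $\langle v_l,X_j\rangle$ is then at distance less than 1 from its mean. Two such points that agree outside the $e$ coordinates coincide. Thus $|E_j|/2\le2^{m-e}$, which proves the claim.

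The new algorithm measures the projection $x'$ of $x$ on $W$ and draws the next phase from $\mathbf P_{x'}(\cdot\mid\theta)$. It halts if $\dim W>h+1$.

To bound its error, note that if $Y$ is Gaussian with covariance $\Sigma$ and $|\Sigma^{-1/2}v|\le D^{-3}$, then comparing densities gives, for every set $E$,
$$\Pr[Y+v\in E]\le(1+O(D^{-2}))\Pr[Y\in E]+e^{-D^2/2}.\tag{2}$$
Let $\theta'$ extend $\theta$ by one phase; the idle sets $E_j$ are unchanged. In (1), replace the sum of the idle blocks by its Gaussian counterpart, using (2) to absorb the coupling error into $\rho g$. Next, use (2) to absorb the shift $(x-x')/u$ into that counterpart, which is possible because the shift is orthogonal to $W$. Finally, undo the replacement. The argument works in both directions, so
$$|\mathbf P_x(\theta')-\mathbf P_{x'}(\theta')|\le O(D^{-2})\mathbf P_x(\theta')+O(e^{-D^2/2})w(\theta').$$
The sum of this over all $\theta'$ is $O(D^{-2})$, and it bounds the expected distance between the true and simulated laws of the phase. There are $2P$ phases. ∎

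## 4. SIMULATING MEASUREMENTS OF A RANDOMLY LABELED GRAPH

### 4.1. The Setting and the Theorem

Let $d$ be a sufficiently large integer. For a large absolute integer $c_1$, set
$$J=d^{c_1},\qquad\beta=J^{-3},\qquad\tau=\beta^{10},\qquad\gamma=\tau^5.$$
The exponent in $\mathrm{poly}(d)$ may depend on $c_1$. The exponent in $d^{O(1)}$ does not.

Let $A$ be a weighted graph on $V$, with an oracle. A set $\Omega$ of *labels* is divided into *blocks*. Each vertex $a$ is assigned a block $\Omega(a)$ and belongs to one of the *groups* $G_1,\ldots,G_J$. Both are known once $p_a$ has been queried. For a number of measurements $k$ and a noise level $\sigma$, we assume that
$$p_a|\Omega(a)|\le d,\qquad 1/d\le\sigma\le1,\qquad k\log(d|V||\Omega|)\le d.\tag{3}$$
We also assume that $A$ vanishes inside each group and that, for all $j$ and $b$,
$$\sum_{a\in G_j:\,p_a<\beta}p_a\le\frac2J,\qquad\sum_{a\in G_j:\,A_{ab}^2<\beta p_b}A_{ab}^2\le\frac{2p_b}J.\tag{4}$$

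For an $\Omega\times\Omega$ matrix $M$, let $\|M\|_*^2$ be the sum, over ordered pairs of blocks, of the average of $M(i,j)^2$ over that pair. A *test* is a symmetric $M$ with $\|M\|_*\le1$ whose rows sum to zero over every block.

Under the *prior*, the labels $\ell_a\in\Omega(a)$ are independent and uniform. In the *experiment*, the labels are drawn from the prior, except that up to $d$ vertices with $p_a\ge1/d$ and $|\Omega(a)|=2$ may have prescribed labels. For $t=1,\ldots,k$, a player chooses a test $M_t$ as a function of $y_1,\ldots,y_{t-1}$ and observes
$$y_t=\sum_{a<b}A_{ab}M_t(\ell_a,\ell_b)+\sigma g_t,$$
where the $g_t$ are independent.

**Theorem 3.** *For every player, the law of $(y_1,\ldots,y_k)$ can be sampled to within $1/d$ using $\mathrm{poly}(d)$ queries.*

### 4.2. The Algorithm

A *cell* is a pair $z=(a,i)$ with $i\in\Omega(a)$. Write $z_a=(a,\ell_a)$. For $z=(a,i)$ and $z'=(b,j)$, define
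$$F_t(z,z')=A_{ab}\big(M_1(i,j),\ldots,M_t(i,j)\big),$$
$$q_t(i)=\sum_{s\le t}\ \sum_{\text{blocks }\Omega'}\frac1{|\Omega'|}\sum_{j\in\Omega'}M_s(i,j)^2,\qquad w_t(z)=p_aq_t(i).$$
For fixed tests, under the prior,
$$\mathbf EF_t(z,z_b)=0,\quad\mathbf E|F_t(z,z_b)|^2\le A_{ab}^2q_t(i),\quad\mathbf Eq_t(\ell_a)\le k,\quad w_t(z)\le d^2.\tag{5}$$
In particular $\sum_b\mathbf E|F_t(z,z_b)|^2\le w_t(z)$. Call $z$ *$t$-heavy* if $w_t(z)>\tau^2$.

We expose some labels as the experiment runs. We keep a set of vertices called the *core*, initially $C_0=\{a:p_a\ge\gamma\}$. Each pair of vertices has a *level*, initially 0. A pair of cells is a *hit* if $|F_l(z,z')|>\beta$, where $l$ is the level of its pair of vertices. Round $t$ has the following $3J+1$ steps.

- **(a)** For $j=1,\ldots,J$: each $b\in G_j$ such that $z_b$ is $t$-heavy joins the core.
- **(b)** For $j=1,\ldots,J$: each $b\in G_j$ joins the core if, for some $t$-heavy $z_a$, either $A_{ab}^2\ge\gamma p_a$ or $|F_t(z_a,z_b)|>\beta$.
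- **(c)** For $j=1,\ldots,J$: each pair with an endpoint in $G_j\setminus C_0$ is raised to level $t$.
- **(d)** The value $y_t$ is observed.

Let $H$ consist of the core and the endpoints of all hits $(z_a,z_b)$. The *state* is $H$ together with its labels. It determines all earlier states.

Let $s=t-1$ in (a)–(c), and $s=t$ in (d). Put $T=\sum_{a<b}F_s(z_a,z_b)$, and let $\varphi$ be the density of $\sigma g$ in $\mathbb R^s$. The *likelihood* of a state is
$$Z=\mathbf E\big[\varphi\big((y_1,\ldots,y_s)-T\big)\mid\text{state}\big],$$
computed under the prior with the tests held fixed.

> **SIMULATEMEASUREMENTS Algorithm**
>
> - Find $C_0$ and give its vertices uniform or prescribed labels.
> - In each step of (a)–(c), compute an estimate $\hat Z$ of the current likelihood (Lemma 8). Propose the next state according to the prior (Lemma 4), and compute an estimate $\hat Z'$ of its likelihood. Accept with probability $\min(1,\hat Z'/(4\hat Z))$. Make at most $d$ proposals.
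> - In step (d), estimate the law of $T$ given the state (Lemma 8). Draw $y_t$ from the resulting law of $T+\sigma g$, conditioned on $y_1,\ldots,y_{t-1}$.
> - Halt if a step fails or exceeds its $\mathrm{poly}(d)$ query budget.

### 4.3. Intuition behind the Proof of Theorem 3

The player can concentrate on a vertex or isolate an edge. The core records the first possibility and the hits record the second. What remains is a sum of small terms. It behaves like a Gaussian polynomial of degree two, whose law can be estimated from a sampled subproblem.

Newly exposed labels cannot simply be drawn from the prior. Each had little influence on earlier measurements, but together they may have had a great deal. We therefore expose one group at a time and correct by rejection, as in reductions from sampling to approximate counting [16]. The error per step will be about $J\beta$, which is small even when summed over $O(kJ)$ steps.

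We prove all estimates for fixed tests, with failure probabilities small enough that they survive the player's adaptive choices.

### 4.4. Proof of Theorem 3

In Lemmas 3–8 the tests are fixed and the labels follow the prior.

A quantity is *negligible* if it is $\exp(-\Omega(d^2))$. We write $X\lesssim x$ if $|X|\le d^{O(1)}x$ outside an event of negligible probability. By (3), we may take union bounds over all cells.

For random laws, $\mathcal L\approx_\delta\mathcal L'$ means that, outside a negligible event, they have a coupling in which the distance is $\lesssim\delta$. By Markov's inequality, it suffices that the failure probability be negligible on average. Couplings can be glued, and their errors add.

Let $r=t-1$ in (a) and (b), and $r=t$ in (c) and (d). Call a cell *light* if it is not $r$-heavy. Every pair not contained in $C_0$ has level between $s$ and $r$. "Given the core" always includes its labels. The rules of exposure give two descriptions of the conditional prior.

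- **Given the core,** the other vertices are independent, and each is uniform on the labels that would not have put it in the core. These *allowed* cells are light and form no hit with an $r$-heavy $z_a$.
- **Given the state,** the vertices outside $H$ have the law $\prod\nu_b$ conditioned on having no hit among themselves. Here $\nu_b$ is uniform on the allowed cells of $b$ that form no hit with any $z_a$, $a\in H$.

Let $f(z,z')$ be zero on hits and $F_s(z,z')$ otherwise. Put
$$U=\sum_{a<b}f(z_a,z_b),\qquad h(z)=\sum_bf(z,z_b).$$
Then $T-U$ is determined by the state. Also $|f|\le\beta$, except on pairs inside $C_0$.

**Lemma 3.** *The following hold.*

*(i) $|H|\lesssim1/(\gamma\tau^2)$.*

*(ii) For each $b$ outside the core, the fraction of its cells $z$ that are not allowed, or have $|F_r(z,z_a)|>\beta$ for some $a\in H$, is $\lesssim\tau^2/\beta^2$.*

*(iii) $h(z)\lesssim\beta$ for every light cell of a vertex outside $C_0$.*

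*Proof.* By (5) and Lemma 1, $\sum_aw_t(z_a)\lesssim1$, and the number of pairs with $|F_t(z_a,z_b)|>\beta$ is $\lesssim\beta^{-2}$. Each $a$ has at most $1/\gamma$ neighbors with $A_{ab}^2\ge\gamma p_a$. This proves (i).

For (ii), at most a fraction $k\gamma/\tau^2$ of the cells of $b$ are $t$-heavy. The fraction with $|F_l(z,z_a)|>\beta$ is at most $A_{ab}^2q_l(\ell_a)/\beta^2$. If $z_a$ is heavy and rule (b) has been applied to $a$ and $b$, then $A_{ab}^2<\gamma p_a$. Such $a$, which include all $r$-heavy ones, therefore contribute $\lesssim\gamma/\beta^2$ in total. The sum of $A_{ab}^2q_r(\ell_a)$ over light $z_a$ has independent terms at most $\tau^2$ and mean at most $k\gamma$. So it is $\lesssim\tau^2$.

For (iii), the terms of $h(z)$ are bounded by $\beta$ and have total second moment at most $\tau^2$. Since $F_s$ has mean zero, removing the hits creates a mean of length at most $w_r(z)/\beta$. Apply Bernstein's inequality. ∎

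We will sample vertices from the subprobability distribution
$$\pi(b)=\frac1{1+|H|}\Big(p_b+\sum_{a\in H}\frac{A_{ab}^2}{p_a}\Big).$$
It can be sampled and evaluated with $O(1+|H|)$ queries. The same number of queries determines $\nu_b$ and the allowed cells of a given $b$. From now on, $Q$ denotes a changing bound of size $\mathrm{poly}(d)$.

**Lemma 4.** *Outside a negligible set of states, $\mathrm{poly}(d)$ queries suffice to sample the prior law of the next state to within $\beta$.*

*Proof.* We use Lemma 2 for $\prod\nu_b$, with hits as conflicts. By (5) and Lemma 3(ii), its parameters are $\kappa=O(\tau^2/\beta^2)$ and $\lambda=O(k/\beta^2)$.

*Steps (a) and (b).* Let $\psi$ be the probability of no conflict given the labels in $G_j$. Then $\mathbf E\psi^2$ is the probability of no conflict in a system with one copy of $G_j$ and two noninteracting copies of the rest. As $G_j$ has no internal conflicts, that system has $2\lambda$ expected conflicts. Lemma 2 gives $\mathbf E\psi^2/(\mathbf E\psi)^2=1+O(\kappa\lambda)$. So the labels in $G_j\setminus H$ are within $O(\sqrt{\kappa\lambda})\ll\beta$ of being independent with laws $\nu_b$.

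Under these laws, $b$ joins the core with a computable probability $x_b$, and $x_b\le Q\pi(b)$ by (5). Draw a Poisson number of vertices from $\pi$, with mean $dQ$. The vertices appear independently, with probabilities $1-e^{-dQ\pi(b)}$. Thin these to $x_b$ where possible. It is impossible only if $x_b>1/2$. There are at most $2Q$ such vertices, and each causes an error of at most $e^{-d/2}$. Finally, draw the labels of the retained vertices from their conditional laws. The same procedure finds $C_0$.

*Step (c).* A *candidate* is either a cell outside $H$ that forms a new hit with some $z_a$, $a\in H$, or a new hit between two cells outside $H$ that are not themselves candidates. Propose a Poisson process of candidates, with intensities given by $\prod\nu_b$. Its total intensity is $\lambda'\lesssim\beta^{-2}$. The intensity of single cells at $b$ is at most $Q\pi(b)$, and that of pairs at $\{a,b\}$ is at most $QA_{ab}^2$. So the process can be generated by thinning draws from the oracle.

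Call the outcome *clean* if distinct candidates in it share no vertex and have no hit between them. The intensity at any one vertex is $\lesssim\tau^2/\beta^2$. So is the intensity of candidates forming a hit with a given light cell. Thus the probability that the outcome is not clean is $\lesssim\tau^2/\beta^4$.

Fix a clean outcome with $m$ cells, and let $\Pi$ be the product of their probabilities. Its Poisson probability is $\Pi e^{-\lambda'}$. Its true probability is $\Pi\alpha/\alpha_0$. Here $\alpha_0$ is the probability of no old conflict. The quantity $\alpha$ is the probability that the remaining vertices avoid all single candidates and form no old or new hit, either among themselves or with the $m$ cells.

To bound $\alpha$, first condition on avoiding the single candidates, which preserves independence. Then apply both parts of Lemma 2. With Lemma 2 applied also to $\alpha_0$, we obtain
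$$\alpha/\alpha_0\ge e^{-\lambda'}\big(1-d^{O(1)}(m+\beta^{-2})\tau^2/\beta^2\big).$$
Summing over clean outcomes bounds the distance by $d^{O(1)}\tau^2/\beta^4\ll\beta$. ∎

The next lemma shows that the hits say almost nothing about $U$. Its swap is in the spirit of van den Berg's disagreement argument [5].

**Lemma 5.** $\mathrm{Law}(U\mid\text{state})\approx_\beta\mathrm{Law}(U\mid\text{core})$.

*Proof.* Let $\ell'$ be a copy of $\ell$ that is independent of it given the core. Let $X$ be the set of vertices outside the core one of whose two cells forms a hit with some cell of $\ell$ or $\ell'$. This set depends only on the unordered pairs $\{\ell_a,\ell'_a\}$. Hence exchanging $\ell$ and $\ell'$ on $X$ is a measure-preserving involution.

The labeling $\tilde\ell$ that replaces $\ell$ has the same state as $\ell'$. Given that state, $U(\tilde\ell)$ has the first law of the lemma and $U(\ell)$ has the second. They differ only in terms that touch $X$. By symmetry, it suffices to show that the terms of $U(\ell)$ touching $X$ have sum $\lesssim\beta$.

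Generate $\ell'$ by rejection from independent prior labelings. By Lemma 3(ii), outside a negligible event all cells of $\ell$ and $\ell'$ come from $d^2$ independent prior labelings, the first being $\ell$. We count configurations among all their cells. Lemma 1 gives $|X|\lesssim\beta^{-2}$.

Call a pair of cells a *link* if $|F_r|>\beta^5$. The argument of Lemma 3(iii) shows that the non-link terms of $\ell$ at any light cell have sum $\lesssim\beta^5$. Summing over $X$, and correcting for pairs inside $X$, bounds the non-link terms by $d^{O(1)}|X|^2\beta^5\lesssim\beta$.

Every other nonzero term is a link that is not a hit, and has length at most $\beta$. Together with a hit that put its endpoint in $X$, it forms a *fork*. A fork is a pair of distinct links, each containing a light cell of the same vertex $a\notin C_0$, such that both cells of the first link are light. It remains to show that the number of forks is $\lesssim1$.

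We apply Lemma 1. Up to factors $d^{O(1)}$, (5) gives these bounds on expected numbers of links:

- $\beta^{-10}$ in total, or at any given cell;
- $\tau^2\beta^{-10}=\beta^{10}$ at a given light cell, or at a given vertex outside $C_0$.

Suppose that we condition on some cells of a fork, at least one of them light. The other cells are reached by following links out of light cells and by moving between cells of $a$. Each move has $d^{O(1)}$ expected choices. In the remaining case, at most the far end of the second link is conditioned on. Choosing the second link and then the first gives $d^{O(1)}\beta^{-10}\beta^{10}$ expected choices. So Lemma 1 applies with $x=d^{O(1)}$. ∎

**Lemma 6.** *In each step of (a)–(c), the laws of $T$ given the old state and given the new state satisfy $\approx_{J^{-1/2}}$.*

*Proof. Steps (a) and (b).* The kernel $f$ and the vector $T-U$ do not change. For functions on cells, use the Hilbert seminorm
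$$\|v\|^2=\sum_{a\in G_j\setminus C_0}\mathbf E\big[|v(z_a)|^2;\ z_a\text{ light}\big].$$
The function $h=\sum_bf(\cdot,z_b)$ is a sum of independent vectors. By (4) and (5), their total second moment is at most $2k/J$. Treating separately the at most $1/\beta$ vertices with $A_{ab}^2\ge\beta p_b$, we get $\|f(\cdot,z_b)\|^2\le\beta+2d^2/J$. On light cells $|\mathbf Eh(z)|\le w_r(z)/\beta\le\sqrt{w_r(z)}$, so $\|\mathbf Eh\|^2\le2k/J$. Bernstein's inequality gives $\|h\|\lesssim J^{-1/2}$.

Let $U^\circ$ be the expectation of $U$ given the old core and all labels outside $G_j$. Under this conditioning, $U-U^\circ$ is the sum of the independent variables $h(z_a)$, centered, over the non-core $a\in G_j$. The terms are $\lesssim\beta$, and their total variance is at most $2\|h\|^2$. Hence $U-U^\circ\lesssim J^{-1/2}$.

The new core depends only on the old core and the labels in $G_j$. So $U^\circ$ has the same law given either core. Applying Lemma 5 to both states finishes this case.

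*Step (c).* The core does not change. Write $U=U'+\Delta_0+\Delta$, where $U'$ uses the new levels, $\Delta$ is the sum of $F_s$ over new hits between light cells, and $\Delta_0$ is the sum over the other new hits. The core determines $\Delta_0$.

Let $e(z)$ count the new hits between light cells that $z$ forms with $\ell$, and let $\bar e(z)\le1$ be its mean. By (4), (5) and Lemma 1,
$$\max_ze(z)\lesssim1,\qquad\sum_{b\notin G_j}\bar e(z_b)\lesssim\frac1{J\beta^2}.$$
Each new hit contributes at most $\beta$ to $\Delta$. Given the labels outside $G_j$, $\Delta$ is thus a sum of independent terms $\lesssim\beta$ with total second moment $\lesssim1/J$. Its conditional mean is a sum over $b\notin G_j$ of independent terms bounded by $\beta\bar e(z_b)$, with total second moment at most $2k/J$. Two applications of Bernstein's inequality give $\Delta-\mathbf E\Delta\lesssim J^{-1/2}$.

By Lemma 5, both laws of $T$ are therefore close to $\mathrm{Law}(U'\mid\text{core})$ translated by $(T-U)+\Delta_0+\mathbf E\Delta$. ∎

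Given the core, write the orthogonal decomposition
$$U=\mu+\sum_au_a(z_a)+\sum_{a<b}K_{ab}(z_a,z_b).$$
The sums are over vertices outside the core, and each function has mean zero in each argument. Let the $g_a$ be independent standard Gaussian vectors in the $L^2$ spaces of the allowed cells. Define, coordinate by coordinate,
$$U^G=\mu+\sum_a\langle u_a,g_a\rangle+\sum_{a<b}\langle K_{ab},g_a\otimes g_b\rangle.$$
The following invariance principle uses the replacement method, as in [22].

**Lemma 7.** $\mathrm{Law}(U\mid\text{core})\approx_{J\beta}\mathrm{Law}(U^G\mid\text{core})$.

*Proof.* For allowed $z$, Bernstein's inequality gives $h(z)-\mathbf E[h(z)\mid\text{core}]\lesssim\beta$. With Lemma 3(iii), this gives $u_a(z)\lesssim\beta$. Moreover $|K_{ab}|\le4\beta$, and $\sum_b\mathbf E[|K_{ab}(z,z_b)|^2\mid\text{core}]=O(\tau^2)$.

Replace labels by Gaussians one group at a time. Given the other groups, the terms involving $G_j$ have the form $\sum_{a\in G_j}v_a(z_a)$, with independent mean-zero summands. By the bounds above, $\max_{a,z}|v_a(z)|\lesssim\beta$, whichever other groups have been replaced. The replacement $\sum_a\langle v_a,g_a\rangle$ is Gaussian with the same conditional covariance. By Theorem 1, each of the $J$ replacements costs $\lesssim\beta$. ∎

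We now estimate the Gaussian polynomial by sampling. The separation of entries that are large relative to their rows is taken from [6, 25].

**Lemma 8.** *Outside a negligible set of states, $\mathrm{poly}(d)$ queries produce, with probability at least $1-\beta$, an explicit law $\hat{\mathcal L}\approx_{J\beta}\mathrm{Law}(T\mid\text{state})$.*

*Proof.* By Lemmas 5 and 7, it suffices to treat $U^G$ for a fixed state satisfying Lemma 3(i) and (ii). Each $K_{ab}$ is computable with $\mathrm{poly}(d)$ queries, and its $L^2$ norm satisfies $\|K_{ab}\|\le2\sqrt k\,|A_{ab}|$.

We use importance sampling in the following form. Suppose that $\varpi$ is a subprobability distribution that we can sample and evaluate, and that the $x_\omega$ are computable vectors with $\|x_\omega\|\le Q\varpi(\omega)$. By Chebyshev's inequality, $\sum x_\omega$ can be estimated from $\mathrm{poly}(d)$ draws, with any inverse polynomial error and failure probability. We call such a sum *estimable*.

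*The constant and linear terms.* For $b$ outside the core, let $x_b$ be the fraction of its cells that are not allowed. Then $x_b\le\min(1/2,Q\pi(b))$. Since $F_s$ has prior mean zero, Cauchy–Schwarz and (5) give, for $z=(a,i)$,
$$\big|\mathbf E[f(z,z_b)\mid\text{core}]\big|\le2|A_{ab}|\sqrt{q_t(i)x_b}+2A_{ab}^2q_t(i)/\beta.\tag{6}$$
Recall that $q_t(i)\le d^2/p_a$. By (6), the contribution of $b$ to $u_a$ has norm at most $Q\sqrt{p_a}\,(\pi(b)+A_{ab}^2/p_a)$. A core vertex $b$ contributes at most $Q|A_{ab}|/\sqrt{p_b}\le Q\sqrt{\pi(a)}$, and its contribution can be computed exactly. Hence $\|u_a\|\le Q\sqrt{\pi(a)}$, and $u_a/\sqrt{\pi(a)}$ is estimable.

Pairs inside the core contribute known amounts to $\mu$. By (6), a pair whose only endpoint outside the core is $b$ contributes at most $Q\pi(b)$. For a pair outside the core, $F_s$ has mean zero in both arguments. So its integral over pairs of allowed cells equals its integral over pairs of cells that are both not allowed. Its contribution is therefore at most
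$$4|A_{ab}|\sqrt{kx_ax_b}+4kA_{ab}^2/\beta\le Q\big(A_{ab}^2+\pi(a)\pi(b)\big).$$
Thus $\mu$ is estimable.

*The large entries.* Call a pair outside the core *large* if $A_{ab}^2>\Lambda p_ap_b$. Summing over large pairs at $a$ gives $\sum_b|A_{ab}|\sqrt{p_b}\le\sqrt{p_a/\Lambda}$. By Schur's test, for each coordinate the block matrix of the large $K_{ab}$ has operator norm at most $2\sqrt{k/\Lambda}$.

We replace the large terms by an independent Gaussian vector, one group at a time. Given the Gaussians $g$ outside $G_j$, the terms involving $G_j$ form a Gaussian vector. Its covariance has entries
$$\langle u^l+D^lg+E^lg,\ u^{l'}+D^{l'}g+E^{l'}g\rangle,\qquad l,l'\le s.$$
Here $u^l$ collects the linear terms of $G_j$, $E^l$ its remaining large pairs, and $D^l$ its other pairs. The matrices $D^l$ and $E^{l'}$ have disjoint supports. Hence both $\langle u^l+D^lg,E^{l'}g\rangle$ and $\langle E^lg,E^{l'}g\rangle-\mathbf E\langle E^lg,E^{l'}g\rangle$ have mean zero. By the operator norm bound, their variances are at most $Q/\Lambda$.

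Deleting these expressions changes the covariance by $\lesssim\sqrt{Q/\Lambda}$, and it is exactly the desired replacement. For a large enough $\Lambda=\mathrm{poly}(d)$, the total coupling error is $\lesssim\beta$. The added Gaussian has covariance $\Sigma=\sum_{\text{large}}\mathbf E[K_{ab}K_{ab}^T\mid\text{core}]$. This is estimable, since its terms are bounded by $4kA_{ab}^2$.

*The other entries.* For each $j$, make $R$ draws from $\pi$ and keep the non-core vertices of $G_j$. Replace $G_j$ by these copies. Each copy of $a$ receives an independent Gaussian vector, scaled by $(R\pi(a))^{-1/2}$.

Again we proceed one group at a time. Given the other groups, let $v_a$ be the coefficient of $g_a$, and let $\Gamma_a$ be the Gram matrix of its coordinates. The step changes the conditional covariance from $\sum_{a\in G_j}\Gamma_a$ to its unbiased estimate $R^{-1}\sum_{\text{copies}}\Gamma_a/\pi(a)$.

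All remaining pairs satisfy $\|K_{ab}\|^2\le Q\pi(a)\pi(b)$. Therefore $\|v_a\|^2\lesssim Q\pi(a)$, with $Q$ independent of $R$, whichever groups have been sampled. By Bernstein's inequality, the covariance changes by $\lesssim Q/\sqrt R$. For a large enough $R=\mathrm{poly}(d)$, the total coupling error is $\lesssim\beta$. These couplings are made conditionally on all the draws, so the bound holds for all but a negligible fraction of the draws.

Finally, substitute estimates for $\mu$, $\Sigma$ and the sampled $u_a/\sqrt{\pi(a)}$, accurate to $\beta$, $\beta^2$ and $\beta/J$ respectively. This costs $\lesssim\beta$. Translating by $T-U$ gives $\hat{\mathcal L}$. ∎

*Completion of the proof.* We return to the adaptive experiment. In round $t$, the joint density of $\ell$ and $y=(y_1,\ldots,y_{t-1})$ is at most $2^d\Pr[\ell]\,\varphi(y-T)$, where the tests are determined by $y$. Outside a negligible event, every $|y_i|\le|V||\Omega|+d$. By (3), both the volume of this box and $\max\varphi$ are $e^{O(d)}$. Integrating over the box gives two conclusions.

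- An event that is negligible under the prior for each fixed $y$ is negligible in the experiment.
- Except with probability $\exp(-\Omega(d^{3/2}))$, the current state has $Z\ge\exp(-d^{3/2})$.

We may therefore assume this bound on $Z$. We may also assume that the conclusions of Lemmas 3–8 hold at the current state and, by Markov's inequality, at all but a negligible prior fraction of its successors.

If $|v|\le\sigma d$ and $|v-v'|\le\delta\le1$, then $\varphi(v)\le e^{2d^2\delta}\varphi(v')$. If $|v|>\sigma d$, then $\varphi(v)$ is negligible. Consequently, for $\delta\le J^{-1/2}$, two laws satisfying $\approx_\delta$ have convolutions with $\varphi$ that agree everywhere up to a factor $1\pm d^{O(1)}\delta$ and a negligible additive term.

In steps (a)–(c), Bayes' rule says that the true law of the next state is its prior law multiplied by $Z'/Z$. The exceptional successors have negligible mass under both laws. For the others, Lemma 6 gives $1/2\le Z'/Z\le2$ when $c_1$ is large. Lemma 8 gives $Z$ and $Z'$ with relative error $d^{O(1)}J\beta$. By Lemma 4, the law of an accepted proposal in one trial is thus within $d^{O(1)}J\beta$ of one quarter of the true law. So the step has error $d^{O(1)}J\beta$.

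In step (d), apply the comparison to the law of $T$ and to the law of its first $t-1$ coordinates. The simulated conditional density of $y_t$ is at least $1-d^{O(1)}J\beta$ times the true one, less a negligible term. Integrating over $|y_t|\le|V||\Omega|+d$ gives the same error bound.

There are $k(3J+1)$ steps. The total error is $d^{O(1)}J^2\beta=d^{O(1)}/J$, which is at most $1/d$ when $c_1$ is large. Each step uses $\mathrm{poly}(d)$ queries. ∎

## 5. A SAMPLING ALGORITHM FROM A TURNSTILE ALGORITHM

### 5.1. The Main Theorem

**Theorem 4.** *Let $n\ge2$, $0<\eta<1/2$ and $N\ge cn/\eta^3$. Let $\mathcal A$ be an algorithm for weighted graphs on $N$ vertices. Suppose that it makes $K$ linear measurements, or that it is a turnstile algorithm with $PS\le K$. Then there is a sampler with the following property.*

*Given any length-squared oracle for an $n$-vertex weighted graph $A$, the sampler makes $(K\log n/\eta)^{O(1)}$ queries. Its output is within $\eta$ of the output of $\mathcal A$ on a random input $B$. With probability at least $1-\eta$, there is an injection $\iota:[n]\to[N]$ such that*
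$$\|B-A^\iota\|_F\le\eta\qquad\text{and}\qquad\|B-A^\iota\|_1\le\eta n.\tag{7}$$
*In the turnstile case, $B$ is presented by a stream of length $\mathrm{poly}(nK/\eta)$ with $O(\log(nK/\eta))$-bit increments.*

**Corollary 1.** *Let $f$ be unchanged by relabeling and by adding isolated vertices. Suppose that $\mathcal A$ estimates $f(B)$ to within $\epsilon$, with probability at least $1-\delta$, whenever $\|B\|_F\le2$. If $f$ is 1-Lipschitz in $\|\cdot\|_F$, the sampler estimates $f(A)$ to within $\epsilon+\eta$ with probability at least $1-\delta-2\eta$. If $f$ is 1-Lipschitz in $\|\cdot\|_1$, the same holds with error $\epsilon+\eta n$.*

The corollary is immediate from (7), since the existence of the oracle implies $\|A\|_F\le1$.

### 5.2. Proof of Theorem 4

We first treat measurement algorithms, with their random string fixed. It suffices to obtain errors $O(\eta)$.

*Labels.* Let $\kappa=\lceil\eta^{-3}\rceil$ and $L=\lceil\log_2n\rceil+1$. Put vertex $a$ in *class* $\min(\lfloor\log_2(1/p_a)\rfloor,L-1)$. Class $l$ has at most $2^{l+1}$ vertices. Give it a block $\Omega_l$ of $\kappa2^l$ labels. Then $p_a|\Omega(a)|\le\kappa$, and at most $4\kappa n$ labels are used. We identify them with vertices of the input of $\mathcal A$.

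Draw independent uniform labels, and set $A^\ell=\sum_{a,b}A_{ab}e_{\ell_a}e_{\ell_b}^T$, where the $e_i$ are standard basis vectors. Let $m_a$ be the number of vertices with label $\ell_a$. Choose an injection $\iota$ that agrees with $\ell$ wherever $m_a=1$. Let $A'$ be the part of $A$ on pairs with $m_am_b>1$. By Cauchy–Schwarz, both $\|A'\|_F^2$ and $\|A'^\ell\|_F^2$ are at most
$$2\sum_{a,b}A_{ab}^2(m_am_b-1).$$
This has expectation $O(1/\kappa)$, because $\mathbf Em_a^2=1+O(1/\kappa)$. Now $A^\ell-A^\iota=A'^\ell-A'^\iota$, and the $\ell_1$ norm of this difference is at most $2n\|A'\|_F$. By Markov's inequality, $A^\ell$ satisfies (7) up to constants with probability $1-O(\eta)$.

*Means.* Tests must have zero row sums, so we treat the means separately. Let $o_l$ be the constant positive unit vector on $\Omega_l$, and let $\bar e_a$ be $e_{\ell_a}$ minus its prior mean. Then
$$A^\ell=\sum_{a,b}A_{ab}\bar e_a\bar e_b^T+\sum_{a,l}r_{al}(\bar e_ao_l^T+o_l\bar e_a^T)+\sum_{l,l'}s_{ll'}o_lo_{l'}^T.\tag{8}$$
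Here $r_{al}$ is $|\Omega_l|^{-1/2}$ times the sum of row $a$ over class $l$. Likewise, $s_{ll'}$ is $(|\Omega_l||\Omega_{l'}|)^{-1/2}$ times the sum of $A$ over the pair of classes.

Draw $b$ from row $a$, and return $p_a/(A_{ab}|\Omega_l|^{1/2})$ if $b$ is in class $l$, and zero otherwise. This estimates $r_{al}$ without bias, with second moment at most $p_a$. Let $\hat r_{al}$ be the average of $R$ trials, clipped to $[-\sqrt{p_a},\sqrt{p_a}]$. Its mean squared error is at most $p_a/R$. We compute it when it is first needed and then keep it fixed. Drawing pairs with probability $A_{ab}^2$ similarly gives $\hat s_{ll'}$ with mean squared error at most $1/R$.

For each class, add a vertex $v_l$ with a new block $\{+_l,-_l\}$ and prescribed label $+_l$. Define the enlarged graph by
$$A^+_{ab}=A_{ab}/2,\qquad A^+_{av_l}=\hat r_{al}/(2\sqrt L).$$
The weights $p_a/2$ for old vertices and $1/(2L)$ for new ones are valid for $A^+$. Its oracle is obtained from that of $A$ by thinning and by computing the $\hat r_{al}$.

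*Groups and noise.* Assign the vertices independently and uniformly to $J$ groups, and delete the entries of $A^+$ inside groups. By the Chernoff bound, (4) fails with probability at most $J(|V|+1)e^{-1/(3J\beta)}$.

Let $G$ have independent centered Gaussian entries, with variance $4\sigma^2/(|\Omega'||\Omega''|)$ on each pair of blocks $\Omega',\Omega''$. Put
$$B^+=\sum_{a,b}A^+_{ab}\bar e_a\bar e_b^T+G.$$
Let the linear map $\Phi$ fix the basis vectors of the old labels and send $e_{\pm_l}$ to $\pm\sqrt L\,o_l$. Define $B$ by symmetrizing
$$2\Phi B^+\Phi^T+\sum_{l,l'}\hat s_{ll'}o_lo_{l'}^T\tag{9}$$
and setting the diagonal to zero. These operations fix $A^\iota$ and increase neither norm.

Without the noise, the deletions and the estimation errors, (9) equals (8). The vectors $\bar e_a$ of old vertices are independent and centered, and $\|\Phi\|_2^2\le1+2L$. Hence the expected squared Frobenius distance between (9) and (8) is at most
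$$L^{O(1)}\big(\sigma^2+1/J+1/R\big).$$
Choose $1/\sigma$ and $R$ to be large polynomials in $L/\eta$, and then $d$ to be a large polynomial in $KL/\eta$. Then (3) holds, and the distance is at most $\eta/\kappa$ with probability $1-\eta$. Only $4\kappa n$ labels are involved, so the $\ell_1$ distance is at most $4\eta n$. This proves (7) up to constants.

*Measurements.* Fix the groups and the estimates. A measurement of $B$ is then a known constant plus $\langle M,B^+\rangle$, for a symmetric $M$. By Gram–Schmidt, we may assume that the successive matrices $M$ are orthonormal for $\|\cdot\|_*$. Given the labels and the earlier outcomes, $\langle M,G\rangle$ is then a centered Gaussian of variance $4\sigma^2$.

Let $M^\circ$ be obtained by centering the rows and columns of $M$ within each pair of blocks. It is a test, and
$$\tfrac12\langle M,B^+\rangle=\sum_{a<b}A^+_{ab}M^\circ(\ell_a,\ell_b)+\sigma g.$$
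Theorem 3 simulates these outcomes with $\mathrm{poly}(d)$ queries. This proves the theorem for measurement algorithms.

For a turnstile algorithm, restrict it to the at most $4\kappa n$ labels in use and apply Theorem 2 with $\nu=\eta/\kappa$. Then apply the result just proved to the resulting measurement algorithm. The two perturbations add. On the event, of probability $O(\eta)$, that the norm bound or the bound on increments fails, take the input to be the empty stream. ∎

### 5.3. The Converse

The reverse simulation follows from known tools. Suppose that $\|A\|_F\le1/2$ and that $A$ is given by a turnstile stream of polynomial length with $O(\log n)$-bit increments. Consider a sampler that makes $q$ queries and is correct for every oracle, and let $\nu$ be a small multiple of $\eta/q$.

With high probability, one seed for the sketch of [2] estimates all squared row lengths to within a factor $1\pm\nu$. Slightly inflated, these estimates are valid weights. Each weight or entry can be obtained in one pass. Each draw can be made to within $O(\nu)$ using this sketch and the $\ell_2$ sampler of [21]. So the sampler can be run, with additional failure probability $\eta$, in $O(q)$ passes and $\mathrm{poly}(q\log n/\eta)$ bits.

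## 6. CONCLUSION

For Lipschitz parameters that ignore labels and isolated vertices, the nonuniform sampling advocated in [8], used adaptively, is within a polynomial of every turnstile algorithm for the padded real-weighted problem. A new sketch for such a parameter therefore yields a new sampling algorithm, and a query lower bound yields a multi-pass lower bound.

Two standard query models are special cases. For a simple graph scaled by $1/n$, the oracle with $p_a=1/n$ can be implemented with adjacency-matrix queries. For a graph of maximum degree $\Delta$ scaled by $1/\sqrt{n\Delta}$, each oracle query takes $O(\Delta)$ adjacency-list queries. Lower bounds in either model thus transfer to turnstile algorithms that satisfy the hypotheses of Corollary 1.

Several questions remain. Our exponent is large, and the sampler need not be computationally efficient. We do not know whether the padding can be removed, or whether a similar theorem holds for streams that list each entry once. It would also be interesting to extend Theorem 3 to tensors.
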